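\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Exact free energy and parallel recall in the\\ Blume-Emery-Griffiths neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

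\begin{document}
\maketitle

\begin{abstract}
The free energy of the Blume-Emery-Griffiths and Ghatak-Sherrington neural networks at high load has been computed for a single retrieved pattern, at fixed dilution and under the replica symmetric assumption. We remove all three restrictions. We prove that the thermodynamic limit exists and equals an explicit variational formula at every temperature, every finite load and every spin $S$. The pattern activity $a_N$ may be fixed, or may vanish at any rate with $Na_N\to\infty$. In the latter case the signal is a compound Poisson field generated by a diverging number of patterns. We then prove that parallel recall occurs at equilibrium with an extensive number of stored patterns. For activities in $[0.35,0.45]$, small positive load and low temperature, the Blume-Emery-Griffiths network raises at least two magnetizations at once, and every solution of the serial replica symmetric equations gives a wrong free energy. With vanishing activity and a crystal field, it raises a number of magnetizations of order $1/a_N$.
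\end{abstract}

\section{Introduction}

The statistical mechanics of associative memory, started by Hopfield \cite{Hop} and by Amit, Gutfreund and Sompolinsky \cite{AGS}, rests on a division of the stored patterns into a few retrieved ones, which form the signal, and all the others, which form a Gaussian noise. In the Blume-Emery-Griffiths (BEG) network, neurons can be silent, patterns have blank entries, and a second Hebbian term couples the neural activities. Boll\'e and Verbeiren \cite{BV} studied it with replicas. Albanese, Alessandrelli, Barra and Cirillo \cite[Theorems 1 and 2]{AABC} derived its high-load free energy by Guerra's interpolation, and extended it to the graded neurons of Ghatak and Sherrington (GS). Their derivation assumes that the order parameters self-average, keeps the dilution fixed, and treats all patterns but one as Gaussian noise. They study parallel recall, in the sense of \cite{Multi}, separately and at sublinear load. At linear load, parallel recall has been analysed by the cavity method in networks of finite connectivity \cite{STAB}.

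For the Hopfield model, rigorous formulas were long confined to parts of the replica symmetric region \cite{Tal}. This changed with the solution of non-convex spin glasses, in particular those with spherical \cite{CM} and vector spins \cite{BCHIM}. A formula for Gaussian patterns was announced in \cite{CCM}, and the existence of the limit for $\pm1$ patterns was shown in \cite{BD}. The closest work to ours is by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM}, who identified the limit for $\pm1$ neurons and $\pm1$ patterns at every load and temperature. They reduce the model to Gaussian noise plus finitely many retrieved patterns, and show that one retrieved pattern is always enough.

Here we solve the BEG and GS networks. Theorem \ref{th:main} gives one formula for the low, medium and high load regimes of \cite{AABC}, with no self-averaging assumption. It also covers high load with extremely diluted patterns, down to the scale of finite connectivity. Beyond having multi-state neurons and two Hebbian terms, these networks differ from the model of \cite{ABCHIM} in two ways, both established in Theorem \ref{th:par}. At fixed dilution, one retrieved pattern need not be enough. At extreme dilution, no finite number need be enough.

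For the Gaussian noise we use the theorem of \cite{BCHIM}, together with the radial decomposition and the dualization of \cite{ABCHIM}. The result at fixed radii has the shape known, with one sphere, for the spherical perceptron \cite{OAI}; see also \cite{CMp}. The comparison with Gaussian patterns is Lindeberg's method, used for spin glasses in \cite{CH}. We add two arguments. The first separates signal from noise across a gap in the sizes of the magnetizations, and allows $e^{o(N)}$ choices of the retrieved set, where \cite{ABCHIM} has polynomially many. The second removes the constraint on the empirical law of the neurons, which is inherent in \cite{BCHIM}, without any convexity in the Parisi parameter.

Sec.~\ref{sec:gen} defines the models and their order parameters. Sec.~\ref{sec:main} states and proves the formula, and Sec.~\ref{sec:par} applies it to parallel recall. The network with Gaussian patterns is treated in Appendix \ref{app}.

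\section{Generalities}\label{sec:gen}

\subsection{The Blume-Emery-Griffiths and Ghatak-Sherrington neural networks}

Fix $S\in\{\frac12,1,\frac32,\dots\}$. Let $\Omega=\{-1+k/S:k=0,\dots,2S\}$, and let $\tau$ be uniform on $\Omega\setminus\{0\}$.

\begin{definition}[Hamiltonian]
The entries $\xi_i^\mu$, $i\le N$, $\mu\le K=K_N$, are independent. Each is $0$ with probability $1-a_N$ and is distributed as $\tau$ otherwise. Put $\cN_1=\E(\xi_i^\mu)^2$, $\eta_i^\mu=(\xi_i^\mu)^2-\cN_1$ and $\cN_2=\E(\eta_i^\mu)^2$. For $\sigma\in\Omega^N$ the Mattis magnetizations and the Hamiltonian are
\[
m_\mu=\frac1{N\cN_1}\sum_i\xi_i^\mu\sigma_i,\qquad M_\mu=\frac1{N\cN_2}\sum_i\eta_i^\mu\sigma_i^2,\qquad
\mathcal H_N=-\frac N2\sum_{\mu=1}^K\big(\cN_1m_\mu^2+\cN_2M_\mu^2\big)+D\sum_i\sigma_i^2 .
\]
For $\beta>0$ the partition function is $\cZ_N=\sum_\sigma e^{-\beta\mathcal H_N(\sigma)}$, and the quenched statistical pressure is $N^{-1}\E\log\cZ_N$.
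\end{definition}

For $D=0$ this is the GS network of \cite{AABC}, and $S=1$ is the BEG network. We allow any crystal field $D\in\R$.

\begin{assumption}[Control parameters]\label{ass}
As $N\to\infty$,
\[
K/N\to\alpha\in[0,\infty),\qquad a_N\to a\in[0,1),\qquad Ka_N\to\kappa\in[0,\infty],\qquad Na_N\to\infty .
\]
If $S>1$, the value $a=1$ is also allowed.
\end{assumption}

Note that $\alpha>0$ forces $\kappa=\infty$. Since $\cN_1=a_N\E\tau^2$ and $\cN_2=a_N\E\tau^4-a_N^2(\E\tau^2)^2$, there is $c_0=c_0(S,a)>0$ such that, for large $N$,
\begin{equation}\label{basic}
\E\xi=\E\eta=\E\xi\eta=0,\qquad |\xi|,|\eta|\le1,\qquad c_0a_N\le\cN_1,\cN_2\le a_N .
\end{equation}

\subsection{Order parameters}

The signal is described by the law of the field $h=(h_1,h_2)$ that the retrieved patterns exert on one neuron. This field acts through
\[
U(h,s)=h_1s+(h_2-D)s^2,\qquad s\in\Omega .
\]

\begin{definition}[Signal laws]
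We denote by $\cL$ the set of laws of the vectors
\begin{equation}\label{signal}
h=\sum_{j=1}^n\big(\bar m_j\xi^j,\ \bar M_j\eta^j\big),\qquad n\ge0,\quad \bar m_j,\bar M_j\in\R,
\end{equation}
where the pairs $(\xi^j,\eta^j)$ are independent and distributed as follows.
\begin{itemize}
\item If $a>0$, they are copies of $(\xi,\eta)$ at activity $a$, and we require $na\le\kappa$.
\item If $a=0$, then $\xi^j=\sum_{l\le n_j}\tau_{jl}$ and $\eta^j=\sum_{l\le n_j}\tau_{jl}^2-c_j\E\tau^2$. Here the $\tau_{jl}$ are independent copies of $\tau$, the variable $n_j$ is an independent Poisson variable of mean $c_j$, and the $c_j\ge0$ are arbitrary with $\sum_jc_j\le\kappa$.
\end{itemize}
\end{definition}

The noise is described by the overlaps of the two hidden layers of the dual Boltzmann machine. The index $d=1$ refers to $\xi$ and $d=2$ to $\eta$.

\begin{definition}[Noise functional]\label{def:G}
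Let $P=(P_1,P_2)\in(0,\infty)^2$. A hierarchy $p$ consists of an integer $k\ge0$ and numbers
\[
0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=1,\qquad 0=p_{d,-1}\le p_{d,0}\le\dots\le p_{d,k}<P_d\quad(d=1,2).
\]
With independent standard Gaussians $J_{d,l}$, and with $\E_l$ the average over $(J_{1,l},J_{2,l})$, put
\begin{gather}
X_k=\log\sum_{s\in\Omega}\exp\Big\{\beta U(h,s)+\sum_{d=1}^2\Big[s^d\sum_{l=0}^k\sqrt{\alpha\beta(p_{d,l}-p_{d,l-1})}\,J_{d,l}+\frac{\alpha\beta}2(P_d-p_{d,k})s^{2d}\Big]\Big\},\label{Xk}\\
X_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lX_l}\quad(1\le l\le k),\qquad \Psi(P,p;h)=\E_0X_0 .\label{rec}
\end{gather}
With $\chi_{d,k}=P_d-p_{d,k}$ and $\chi_{d,l-1}=\chi_{d,l}+\zeta_l(p_{d,l}-p_{d,l-1})$, the Crisanti-Sommers term is
\[
\cC(P_d,p_d)=\frac12\Big[1-P_d+\log\chi_{d,k}+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\chi_{d,l-1}}{\chi_{d,l}}+\frac{p_{d,0}}{\chi_{d,0}}\Big].
\]
For a law $\nu$ on $\R^2$ with finite first moment and $\alpha>0$, set
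\begin{equation}\label{G}
\cG_\alpha(\nu)=\sup_{P}\inf_p\Big\{\int\Psi(P,p;h)\,d\nu(h)+\alpha\,\cC(P_1,p_1)+\alpha\,\cC(P_2,p_2)\Big\}.
\end{equation}
Finally, set $\cG_0(\nu)=\int\log\sum_se^{\beta U(h,s)}d\nu(h)$.
\end{definition}

Below, $W_1,W_2$ are the Wasserstein distances. For $v\in\R^2$, $\gamma_v$ is the law of $(v_1J_1,v_2J_2)$ with $J_1,J_2$ independent standard Gaussians. Constants $C,c>0$ do not depend on $N$.

\section{The statistical pressure from low to high load}\label{sec:main}

\subsection{The variational formula}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, for every $S$, $\beta>0$ and $D\in\R$, the variables $N^{-1}\log\cZ_N$ converge in $L^1$ to
\begin{equation}\label{main}
\cA=\sup_{\nu\in\cL}\cF(\nu),\qquad \cF(\nu):=\cG_\alpha(\nu)-\frac\beta2\int|h|^2d\nu(h).
\end{equation}
\end{theorem}

\begin{remark}[Replica symmetric picture]\label{rem:RS}
Let $a,\alpha>0$ and $D=0$. Keep one pattern ($n=1$) and no breaking step ($k=0$). With $\Delta_d=P_d-p_d$, the expression optimized in \eqref{G} and \eqref{main} becomes
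\begin{equation}\label{RS}
\E X_0-\frac\beta2\big(\cN_1\bar m^2+\cN_2\bar M^2\big)+\frac\alpha2\sum_d\Big[1-P_d+\log\Delta_d+\frac{p_d}{\Delta_d}\Big].
\end{equation}
The formulas of \cite[Theorems 1 and 2]{AABC} have, in place of the last bracket,
\[
\frac{\beta q_d}{1-\beta(Q_d-q_d)}-\log\big(1-\beta(Q_d-q_d)\big)-\beta(P_dQ_d-p_dq_d),
\]
where $q_d,Q_d$ are the overlaps and self-overlaps of the neurons. The two expressions agree under the self-consistency equation $\Delta_d^{-1}=1-\beta(Q_d-q_d)$.
\end{remark}

\begin{remark}[Low and medium load]
For fixed $K$ and $a>0$, \eqref{main} is the maximum of the low-load functional of \cite{AABC}. For $K\sim\kappa N^\delta$ and $a_N=N^{-\delta}$, $0<\delta<1$, each neuron sees $O(1)$ non-blank entries. The exact field is then compound Poisson, and the Gaussian field of \cite[Sec.~4.2]{AABC} is an approximation of it. A discrete noise of this kind appears for Ising neurons in \cite{Medium}.
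\end{remark}

The proof of Theorem \ref{th:main} comes after two lemmas on the noise and three on the signal.

\subsection{The noise term}

Let $\mathbf G_1,\mathbf G_2$ be independent $K\times N$ standard Gaussian matrices, and write $\sigma^d=(\sigma_i^d)_{i\le N}$. Put $Y^g_{\mu,d}=N^{-1/2}(\mathbf G_d\sigma^d)_\mu$ and $Y^g_\mu=(Y^g_{\mu,1},Y^g_{\mu,2})$. For $L\ge1$ fix a smooth $f_L:\R^2\to\R$ with
\[
0\le f_L(y)\le\tfrac\beta2|y|^2,\qquad f_L(y)=\tfrac\beta2|y|^2\ \text{ if }|y|\le L,\qquad f_L(y)=0\ \text{ if }|y|\ge2L,
\]
and let $f_\infty(y)=\frac\beta2|y|^2$. With independent fields $h_i$ of law $\nu$, define
\[
G_N^L(\nu)=\frac1N\E\log\sum_\sigma\exp\Big\{\sum_\mu f_L(Y^g_\mu)+\beta\sum_iU(h_i,\sigma_i)\Big\}.
\]
Both $G_N^L$ and $\cG_\alpha$ are $\sqrt2\beta$-Lipschitz for $W_1$. In particular $\cF$ is continuous for $W_2$.

\begin{lemma}\label{lem:gauss}
If $\alpha>0$, then $G_N^\infty(\nu)\to\cG_\alpha(\nu)$ for every $\nu$ with finite first moment.
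\end{lemma}

The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:trunc}
For every $\alpha\ge0$ and $R<\infty$,
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{\nu:\int|h|^2d\nu\le R^2}|G_N^L(\nu)-\cG_\alpha(\nu)|=0 .
\]
\end{lemma}

\begin{proof}
For $\alpha=0$ use $0\le\sum_\mu f_L\le2\beta L^2K=o(N)$. Let $\alpha>0$. The laws in the supremum form a $W_1$-compact set, so the convergence in Lemma \ref{lem:gauss} is uniform on it. Let $\langle\cdot\rangle$ be the Gibbs average for $L=\infty$. Since $f_\infty(y)-f_L(y)\le\beta(y_1^4+y_2^4)/L^2$, Jensen's inequality gives
\[
0\le G_N^\infty(\nu)-G_N^L(\nu)\le\frac{\beta}{NL^2}\sum_d\E\Big\langle\sum_\mu(Y^g_{\mu,d})^4\Big\rangle .
\]
Multiplying $\mathbf G_d$ on the left by an orthogonal matrix preserves its law and the Gibbs measure, and rotates the vector $(Y^g_{\mu,d})_\mu$. This vector therefore has a rotation invariant law under $\E\langle\cdot\rangle$. Its norm is at most the operator norm $\|\mathbf G_d\|$. So the last expectation is at most $\frac3{K+2}\E\|\mathbf G_d\|^4\le CN$.
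\end{proof}

\subsection{The signal term}

For $x,y\in(\R^2)^K$ put $(x,y)=\sum_{\mu,d}\cN_dx_{\mu,d}y_{\mu,d}$ and $\|x\|^2=(x,x)$. Let $I(x)=\{\mu:x_\mu\ne0\}$ and
\[
h_i(x)=\sum_\mu\big(x_{\mu,1}\xi_i^\mu,\ x_{\mu,2}\eta_i^\mu\big),\qquad
\cX_N(B,R)=\big\{x:\max_\mu|x_\mu|\le B,\ \|x\|\le R\big\}.
\]
The $h_i(x)$ are i.i.d. Their law $\nu_{N,x}$ is centered, has diagonal covariance, and has second moment $\|x\|^2$. From $e^t\le1+t+t^2e^{|t|}/2$ and independence in $\mu$,
\begin{equation}\label{expmom}
\E e^{|h_i(x)|}\le C(B,R)\qquad\text{for }x\in\cX_N(B,R).
\end{equation}
Write $\mathbf m_\mu=(m_\mu,M_\mu)$ and $Y_\mu=(\sqrt{N\cN_1}\,m_\mu,\sqrt{N\cN_2}\,M_\mu)$. Then
\begin{equation}\label{ident}
-\mathcal H_N=\frac12\sum_\mu|Y_\mu|^2-D\sum_i\sigma_i^2,\qquad
\sum_iU(h_i(x),\sigma_i)=N(x,\mathbf m)-D\sum_i\sigma_i^2 .
\end{equation}

When $Na_N$ grows slowly, the normalized pattern matrix does not have bounded operator norm. The next lemma replaces that bound. Call a pattern \emph{regular} if it has at most $2Na_N$ non-blank entries.

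\begin{lemma}\label{lem:apriori}
Let $V$ and $V'$ be the maxima over $\sigma$ of $N^{-1}\sum_\mu|Y_\mu|^2$, with the sum restricted to the regular and to the irregular patterns respectively. There are $B,R,c>0$, depending only on $S$, $a$ and an upper bound on $\alpha$, such that for large $N$
\[
|\mathbf m_\mu(\sigma)|\le B\ \text{ for all $\sigma$ and all regular $\mu$},\qquad \PP(V>t)\le e^{-ctN}\ \text{ for }t\ge R^2 .
\]
Moreover $\E V'\to0$.
\end{lemma}

\begin{proof}
Let $n_\mu$ be the number of non-blank entries and $\bar n=Na_N$. The sums $\sum_i|\xi_i^\mu|$ and $\sum_i|\eta_i^\mu|$ are at most $n_\mu+\bar n$. With \eqref{basic} this gives $B$. If $\mu$ is irregular, then $n_\mu-\bar n>\bar n$, so the same bound gives
\[
|Y_\mu|^2\le C(n_\mu-\bar n)^2/\bar n\le C(n_\mu-\bar n)^4/\bar n^3 .
\]
As $\E(n_\mu-\bar n)^4\le\bar n+3\bar n^2$, we get $\E V'\le C/\bar n\to0$.

Fix $\sigma$. The variable $Y_{\mu,d}$ has variance at most $1$ and is a sum of independent centered terms bounded by $(N\cN_d)^{-1/2}$. For $t\le B\sqrt{N\cN_d}$, Bernstein's inequality yields
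\[
\PP(|Y_{\mu,d}|>t,\ \mu\text{ regular})\le2e^{-t^2/(2+B)},
\]
and for larger $t$ the event is empty. Hence $\E\exp(2c|Y_\mu|^2\mathbf 1_{\mu\text{ regular}})\le2$ for some $c>0$. By independence in $\mu$ and a union bound, $\PP(V>t)\le|\Omega|^N2^Ke^{-2ctN}$.
\end{proof}

For a deterministic $x$ and $L<\infty$, define
\[
F_L(x)=\frac1N\log\sum_\sigma\exp\Big\{\sum_\mu f_L(Y_\mu)+\beta\sum_iU(h_i(x),\sigma_i)\Big\}.
\]

\begin{lemma}\label{lem:univ}
For all $L,B,R,\eps$ there is $c>0$ such that, for large $N$ and every $x\in\cX_N(B,R)$,
\[
\PP\Big(|F_L(x)-G_N^L(\nu_{N,x})|>\eps+4\beta L^2\frac{|I(x)|}N\Big)\le4e^{-cN}.
\]
\end{lemma}

\begin{proof}
Delete the terms $f_L$ with $\mu\in I(x)$ from both $F_L$ and $G_N^L$, and call the results $F'$ and $G'$. Each changes by at most $2\beta L^2|I(x)|/N$. In $F'$ the fields $h_i(x)$ are independent of the remaining patterns.

The vectors $(\xi_i^\mu/\sqrt{\cN_1},\eta_i^\mu/\sqrt{\cN_2})$ are centered, with identity covariance and third absolute moment at most $Ca_N^{-1/2}$. Such a vector enters only through $Y_\mu$, with coefficients at most $N^{-1/2}$. So the third derivatives of $NF'$ with respect to it are bounded by $C_LN^{-3/2}$, whatever the fields. Replace these vectors, for $\mu\notin I(x)$, one at a time by standard Gaussian vectors. Taylor's formula gives
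\[
|\E F'-G'|\le C_L\,\frac KN\,\frac1{\sqrt{Na_N}}\longrightarrow0 .
\]

Changing one of the remaining patterns changes $NF'$ by at most $2\beta L^2$. By McDiarmid's inequality, $F'$ is within $\eps/3$ of $\E[F'\mid(h_i)_i]$ except with probability $2e^{-cN}$. The function $N\E[F'\mid(h_i)_i]$ is $\sqrt2\beta$-Lipschitz in each $h_i$. Its martingale increments are thus bounded by $\sqrt2\beta(|h_i|+\E|h_i|)$. By \eqref{expmom}, their conditional Laplace transforms are at most $e^{Ct^2}$ for small $|t|$. Chernoff's bound puts $\E[F'\mid(h_i)_i]$ within $\eps/3$ of $\E F'$ except with probability $2e^{-cN}$.
\end{proof}

\begin{lemma}\label{lem:laws}
\begin{enumerate}
\item[(a)] Each $\nu\in\cL$ is a $W_2$-limit of laws $\nu_{N,x_N}$, with $|I(x_N)|=o(N)$ and $x_N\in\cX_N(B',R')$ for some $B',R'$.
\item[(b)] If $x\in\cX_N(\eps,R)$, then $W_2(\nu_{N,x},\gamma_v)\le\omega_R(\eps)$ for some $|v|\le R$. Here $\omega_R$ does not depend on $N$, and $\omega_R(\eps)\to0$ as $\eps\to0$.
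\item[(c)] For all $B,R$, we have $\limsup_N\sup_{x\in\cX_N(B,R)}\cF(\nu_{N,x})\le\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{expmom}, the laws involved are relatively compact for $W_2$, and for them weak convergence implies $W_2$-convergence.

(a) If $a>0$, use the $n$ coefficients of \eqref{signal}. If $a=0$, give the coefficient $(\bar m_j,\bar M_j)$ to $k_{j,N}$ patterns, where $a_Nk_{j,N}\to c_j$ and $\sum_jk_{j,N}\le K$. The binomial numbers of non-blank entries converge to Poisson variables. The support has size $O(1/a_N)=o(N)$.

(b) This is the Lindeberg central limit theorem: the summands are independent, centered and bounded by $\eps$, and their total covariance is diagonal and bounded.

(c) It suffices to show that any $W_2$-limit $\nu$ of $\nu_{N,x_N}$ along a subsequence, with $x_N\in\cX_N(B,R)$, lies in the closure of $\cL$. Fix a small $\eps>0$. At most $R^2/(c_0a_N\eps^2)$ coordinates satisfy $|x_{N,\mu}|>\eps$. Round them to the grid $\eps^2\mathbb Z^2$. This moves $x_N$ by at most $C\eps$ in norm and leaves finitely many possible values. Along a further subsequence, $a_N$ times the multiplicity of each value converges. As in (a), the field of these coordinates converges to an element of $\cL$.

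The other coordinates produce an independent field. If $\kappa<\infty$, its second moment is at most $\eps^2Ka_N\le C\eps^2$. If $\kappa=\infty$, its law is within $\omega_R(\eps)$ of some $\gamma_v$. In that case $\cL$ is stable under convolution, and its closure contains every $\gamma_v$ by the central limit theorem. In both cases we conclude by letting $\eps\to0$.
\end{proof}

\subsection{Separating the signal from the noise}

From now on $B,R$ are the constants of Lemma \ref{lem:apriori}, and $\cX_N=\cX_N(B,R)$. For $\cM\subset(\R^2)^K$, let $\cZ_N(\cM)$ be the partition function restricted to $\mathbf m(\sigma)\in\cM$.

\begin{proposition}\label{prop:upper}
Let $\cM=\cM_N$ be deterministic, non-empty, and stable under setting any coordinates $x_\mu$ to zero. For every $\eps>0$, with probability tending to one,
\[
\frac1N\log\cZ_N(\cM)\le\sup_{x\in\cM\cap\cX_N}\cF(\nu_{N,x})+(5+\beta)\eps .
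\]
\end{proposition}

\begin{proof}
Let $\delta>0$. For each set $I$ of at most $\delta N$ indices, choose a maximal $\sqrt\eps$-separated subset of $\{x\in\cM\cap\cX_N:I(x)\subset I\}$ for $\|\cdot\|$. It has at most $(1+2R/\sqrt\eps)^{2|I|}$ points. Since $K\le CN$, the union $\mathcal Y(\delta)$ of these nets has at most $e^{N\vartheta(\delta)}$ points, where $\vartheta(\delta)\to0$ as $\delta\to0$.

Put $r=\lceil R^2/\eps\rceil$. We choose scales $L_0<\dots<L_r$, independent of $N$. First take $L_0$ such that the $\limsup$ in Lemma \ref{lem:trunc} is smaller than $\eps$ for all $L\ge L_0$. Given $L_j$, let $c(L_j)$ be the constant of Lemma \ref{lem:univ}. Take $L_{j+1}$ so large that $\delta_j=R^2/L_{j+1}^2$ satisfies
\[
4\beta L_j^2\delta_j\le\eps,\qquad\vartheta(\delta_j)\le\min\{\eps,c(L_j)/2\}.
\]
By Lemmas \ref{lem:trunc}--\ref{lem:univ} and a union bound, with probability tending to one we have $V\le R^2$, $\beta V'\le\eps$, and
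\begin{equation}\label{good}
F_{L_j}(y)\le\cG_\alpha(\nu_{N,y})+3\eps\qquad\text{for all $j<r$ and }y\in\mathcal Y(\delta_j).
\end{equation}

Work on this event, and let $\mathbf m(\sigma)\in\cM$. By the pigeonhole principle there is $j<r$, depending on $\sigma$, such that the regular patterns with $L_j<|Y_\mu|\le L_{j+1}$ contribute at most $\eps N$ to $\sum_\mu|Y_\mu|^2$. Let $I$ be the set of regular patterns with $|Y_\mu|>L_{j+1}$. Let $x$ equal $\mathbf m(\sigma)$ on $I$ and zero elsewhere. Then $|I|\le\delta_jN$ and $x\in\cM\cap\cX_N$. Pick $y\in\mathcal Y(\delta_j)$ with $I(y)\subset I$ and $\|x-y\|^2\le\eps$. Then
\[
\frac1{2N}\sum_{\mu\in I}|Y_\mu|^2=\frac12\|x\|^2\le(y,\mathbf m)-\frac12\|y\|^2+\frac\eps2 .
\]
The patterns with $|Y_\mu|\le L_j$ satisfy $\frac\beta2|Y_\mu|^2=f_{L_j}(Y_\mu)$, and $f_{L_j}\ge0$. By \eqref{ident},
\[
-\beta\mathcal H_N(\sigma)\le\sum_\mu f_{L_j}(Y_\mu)+\beta\sum_iU(h_i(y),\sigma_i)-\frac{\beta N}2\|y\|^2+\Big(\beta+\frac12\Big)\eps N .
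\]
Summing over $\sigma$ and over all pairs $(j,y)$,
\[
\cZ_N(\cM)\le e^{(\beta+1/2)\eps N}\sum_{j<r}\ \sum_{y\in\mathcal Y(\delta_j)}\exp\Big\{NF_{L_j}(y)-\frac{\beta N}2\|y\|^2\Big\}.
\]
There are at most $re^{\eps N}$ terms, and \eqref{good} bounds each of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{prop:upper} with $\cM=(\R^2)^K$ and Lemma \ref{lem:laws}(c) give $N^{-1}\log\cZ_N\le\cA+o(1)$ in probability.

Conversely, fix $\nu\in\cL$ and take $x_N$ from Lemma \ref{lem:laws}(a). For $\mu\notin I(x_N)$ use $\frac\beta2|Y_\mu|^2\ge f_L(Y_\mu)$. For the other patterns use $\frac1{2N}\sum_{\mu\in I(x_N)}|Y_\mu|^2\ge(x_N,\mathbf m)-\frac12\|x_N\|^2$. This gives
\[
\frac1N\log\cZ_N\ge F_L(x_N)-\frac\beta2\|x_N\|^2-2\beta L^2\frac{|I(x_N)|}N .
\]
By Lemmas \ref{lem:univ} and \ref{lem:trunc}, the right side tends to $\cF(\nu)$ in probability as $N\to\infty$ and then $L\to\infty$. Hence $N^{-1}\log\cZ_N\to\cA$ in probability.

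Finally, $|N^{-1}\log\cZ_N|\le\log|\Omega|+\beta|D|+\frac\beta2(V+V')$. This is uniformly integrable by Lemma \ref{lem:apriori}, so $\cA$ is finite and the convergence holds in $L^1$.
\end{proof}

\section{Parallel processing in the high load regime}\label{sec:par}

The analysis of \cite[Sec.~3]{AABC} takes retrieval to be serial whenever $\alpha>0$ and the dilution is fixed. We now show that the BEG network can behave otherwise. Let $n_\eps(\sigma)$ be the number of patterns with $m_\mu^2+M_\mu^2>\eps^2$.

\begin{theorem}\label{th:par}
Let $S=1$, let Assumption \ref{ass} hold, and consider one of the cases
\[
\text{\rm(i)}\quad D=0,\ \ a\in[0.35,0.45];\qquad\qquad\text{\rm(ii)}\quad D\in[\tfrac12,1),\ \ a=0 .
\]
There are $\eps,\alpha_0,\beta_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $\beta\ge\beta_0$. With probability tending to one, the Gibbs measure gives weight at least $1-e^{-N}$ to the configurations with
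\[
n_\eps(\sigma)\ge2\ \text{ in case {\rm(i)}},\qquad n_\eps(\sigma)>\eps/a_N\ \text{ in case {\rm(ii)}}.
\]
In case {\rm(i)}, the replica symmetric pressure of \cite[Theorem 1]{AABC} is at most $\cA-1$ at every solution of its self-consistency equations at which it is defined. In case {\rm(ii)}, the pressure $\cG_\alpha(\delta_0)$ of the network with Gaussian patterns is at most $\cA-1$.
\end{theorem}

We first prove two lemmas on the zero-temperature functional
\[
\cE(\nu)=\int\Big[\max_sU(h,s)-\frac12|h|^2\Big]d\nu(h).
\]

\begin{lemma}\label{lem:zero}
For $S=1$, $0<\alpha\le1/4$ and every centered $\nu$ with finite variance,
\[
\beta\cE(\nu)\le\cF(\nu)\le\beta\sup_{|v|^2\le32}\cE(\nu*\gamma_v)+17\beta\sqrt\alpha+\log3 .
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma \ref{lem:gauss} and $f_\infty\ge0$. For the upper bound, given $P$, take $k=0$ and $p_d=(P_d-\alpha^{-1/2})_+$. Put $v_d=\sqrt{\alpha p_d/\beta}$. Then $\alpha\,\cC(P_d,p_d)\le-\frac\beta2(1-\sqrt\alpha)v_d^2$ and $\alpha(P_d-p_d)\le\sqrt\alpha$. Hence
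\[
\cF(\nu)\le\log3+\beta\sqrt\alpha+\beta\sup_v\Big\{\cE(\nu*\gamma_v)+\frac{\sqrt\alpha}2|v|^2\Big\}.
\]
Since $\cE(\nu*\gamma_v)\le\cE(\nu)+\sqrt2|v|-|v|^2/2$, the supremum can be restricted to $|v|^2\le32$.
\end{proof}

In case (i), let $\mathcal S$ be the set of laws $\nu*\gamma_v$ with $\nu$ as in \eqref{signal} for $n=1$. In case (ii), let $\mathcal S$ be the set of laws $\gamma_v$. In both cases $\mathcal S$ is stable under convolution with any $\gamma_v$. Put $e_*=\sup_{\mathcal S}\cE$.

\begin{lemma}\label{lem:gap}
In both cases, with $\kappa=\infty$, there is $\delta\in(0,1)$ such that $\sup_\cL\cE\ge e_*+\delta$.
\end{lemma}

\begin{proof}
On $\{-1,0,1\}$, the increments of $s\mapsto v_1J_1s+v_2J_2s^2$ have variances at most those of $s\mapsto|v|J_1s$. The Sudakov-Fernique inequality for Gaussian vectors with equal means \cite{Cha} gives $\cE(\nu*\gamma_v)\le\cE(\nu*\gamma_{(|v|,0)})$. So we may take $v_2=0$ when bounding $e_*$.

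\emph{Case (ii).} Since $(|t|-D)_+\le t^2/2$, we have $e_*\le0$. In \eqref{signal} take $n=1$, $\bar m_1=\bar M_1=1$ and Poisson mean $c$. Then $\E|h|^2=2c$. Keeping only the event $n_1=1$ gives $\cE\ge ce^{-c}(2-c-D)-c$. This is positive for small $c$, because $D<1$.

\emph{Case (i).} Put $b=1-a$. For the field $(\bar m\xi+v_1J_1,\bar M\eta)$, let $\sigma=\sigma(\xi,J_1)$ be a maximizer of $U$. Completing the squares in $\bar m,\bar M,v_1$ gives
\[
2\cE\le T:=\frac{(\E\xi\sigma)^2}a+\frac{(\E\eta\sigma^2)^2}{ab}+(\E J_1\sigma)^2 .
\]
Let $r=\E[\sigma\mid\xi]$, $y=\PP(\sigma=0\mid\xi)$ and $A=\E[r^2\mathbf 1_{\xi\ne0}]+\E y^2$. By Cauchy-Schwarz, the first two terms of $T$ add up to at most $A-(\E y)^2$.

Let $\iota(t)$ be the standard Gaussian density at the $t$-quantile. An event $E$ of probability $t$ satisfies $|\E J_1\mathbf 1_E|\le\iota(t)$. From $\iota''=-1/\iota\le-\sqrt{2\pi}$ we get $\iota(t)\le(2\pi)^{-1/2}[1-\frac\pi4(2t-1)^2]$. Apply this, given $\xi$, to the events $\{\sigma=\pm1\}$, for which $2t-1=\pm r-y$. We obtain $|\E J_1\sigma|\le\sqrt{2/\pi}\,(1-\frac\pi4A)$, and therefore
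\[
T\le\frac2\pi+\frac\pi8A^2-(\E y)^2 .
\]
Let $w$ be the value of $y$ at $\xi=0$. Then $\E y\ge bw$, and $A\le a+bw^2$ because $r^2+y^2\le1$. The resulting bound on $T$ is convex in $w^2\in[0,1]$, so
\begin{equation}\label{estar}
2e_*\le\frac2\pi+\max\Big\{\frac\pi8a^2,\ \frac\pi8-b^2\Big\}.
\end{equation}

Now take two patterns, with $(\bar m_1,\bar m_2)=(1,b)$ and $\bar M_1=\bar M_2=b$. These are the magnetizations of the hierarchical state $\sigma=\xi^1+\xi^2\mathbf 1_{\xi^1=0}$ of \cite{Multi}. Evaluating $U$ at this state gives
\[
2\sup_\cL\cE\ge T_2(a):=a(1+b^2+2b^3)=4a-8a^2+7a^3-2a^4 .
\]
On $[0.35,0.45]$ we have $T_2''<0$ and $T_2'<0.63<2b$. So $T_2-\frac\pi8a^2$ is concave, and its endpoint values exceed $0.642$ and $0.656$. Also $T_2+b^2-\frac\pi8$ is decreasing, and exceeds $0.645$ at $a=0.45$. Since $2/\pi<0.637$, comparison with \eqref{estar} proves the claim with $\delta=1/400$.
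\end{proof}

\begin{proof}[Proof of Theorem \ref{th:par}]
Define $\alpha_0$ by $17\sqrt{\alpha_0}=\delta/4$, and take $\beta_0\ge12$ with $\beta_0\delta/2\ge3+\log3$. Lemmas \ref{lem:zero} and \ref{lem:gap} give $\cA\ge\beta(e_*+\delta)$. Hence
\begin{equation}\label{margin}
\beta(e_*+\delta/2)+\log3\le\cA-3 .
\end{equation}

Let $\cM$ be the set of $x$ for which the number of coordinates with $|x_\mu|>\eps$ is at most $1$ in case (i), and at most $\eps/a_N$ in case (ii). Let $x\in\cM\cap\cX_N$. In case (ii), the field of its large coordinates has second moment at most $B^2\eps$. In both cases Lemma \ref{lem:laws}(b) applies to its small coordinates. So $\nu_{N,x}$ is within $W_2$-distance $\omega_R(\eps)+B\sqrt\eps+o(1)$ of $\mathcal S$.

The functional $\cE$ is uniformly continuous on $W_2$-bounded sets, and $B,R$ do not depend on $\beta$ or on $\alpha\le1$. We can therefore fix $\eps$ such that $\cE(\nu_{N,x}*\gamma_v)\le e_*+\delta/4$ for large $N$, all such $x$ and all $|v|^2\le32$. Lemma \ref{lem:zero} and \eqref{margin} give $\cF(\nu_{N,x})\le\cA-3$. By Proposition \ref{prop:upper} and Theorem \ref{th:main}, $\cZ_N(\cM)\le e^{-N}\cZ_N$ with probability tending to one. Taking $x=0$ gives the bound on $\cG_\alpha(\delta_0)$.

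It remains to bound the replica symmetric pressure $\cA^{RS}$ in case (i). Put $v_d=\sqrt{\alpha p_d/\beta}$, and let $\langle\cdot\rangle$ be the average over $s\in\{-1,0,1\}$ with weight
\[
\exp\beta\Big\{(\bar m\xi+v_1J_1)s+\Big(\bar M\eta+v_2J_2+\frac\alpha2(\Delta_1+\Delta_2)\Big)s^2\Big\}.
\]
The equations of \cite[Theorem 1]{AABC} read
\begin{gather*}
a\bar m=\E\xi\langle s\rangle,\qquad ab\bar M=\E\eta\langle s^2\rangle,\qquad Q=\E\langle s^2\rangle,\qquad q_d=\E\langle s^d\rangle^2,\\
\Delta_d^{-1}=1-\beta(Q-q_d)>0,\qquad p_d=\beta q_d\Delta_d^2 ,
\end{gather*}
and $\cA^{RS}$ equals \eqref{RS} with $P_d=p_d+\Delta_d$. Put $u_d=\E J_d\langle s^d\rangle$, so that $|u_d|\le1$. Gaussian integration by parts gives $u_d=v_d(1-\Delta_d^{-1})$. Thus $v_d=\sqrt{\alpha q_d}\,\Delta_d=u_d+\sqrt{\alpha q_d}\le2$.

Write $\E X_0$ as the mean exponent plus the mean entropy $\Sigma\le\log3$ of $\langle\cdot\rangle$. Substitute $\beta v_du_d=\alpha p_d(1-\Delta_d^{-1})$ and $\beta\Delta_dQ=\Delta_d-1+p_d/\Delta_d$ in \eqref{RS}. This gives
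\[
\cA^{RS}=\Sigma+\frac\beta2\big(a\bar m^2+ab\bar M^2+|v|^2\big)+\frac\alpha2\sum_d\log\Delta_d .
\]
For the field $(\bar m\xi+u_1J_1,\bar M\eta+u_2J_2)$, the bound $\max_sU\ge\langle U\rangle$ shows that $\frac12(a\bar m^2+ab\bar M^2+|u|^2)\le e_*$. Also $\frac12|v|^2\le\frac12|u|^2+3\sqrt\alpha$.

Finally, $\alpha\Delta_d<2$ for both $d$. Suppose this fails for some $d$. Since $|\bar M\eta|\le1$, the coefficient of $s^2$ in the weight is then nonnegative when $J_2\ge0$. So $Q\ge1/3$ and $q_d\ge Q-1/\beta\ge1/4$. Then $v_d\le2$ gives $\alpha\Delta_d\le4\sqrt\alpha<2$, a contradiction. We conclude that $\cA^{RS}\le\log3+\beta(e_*+3\sqrt\alpha)+2$, which is at most $\cA-1$ by \eqref{margin}.
\end{proof}

\section{Conclusions and outlooks}

The pressure of the BEG and GS networks is given by \eqref{main} whenever the mean number of non-blank entries per pattern diverges. The linear load $\alpha$ determines the noise functional, while $a$ and $\kappa$ determine the admissible signals. Parallel recall survives an extensive number of stored patterns, and it does not require finite connectivity to do so.

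Two questions are left open. We have not determined the optimizers of \eqref{main}, which would give the full phase diagram and the onset of replica symmetry breaking. We also do not treat bounded $Na_N$, where the Gaussian replacement of Lemma \ref{lem:univ} has an error of order one.

\appendix
\section{Proof of Lemma \ref{lem:gauss}}\label{app}

\subsection{Results used}

A \emph{path} is a bounded, right-continuous, nondecreasing map from $[0,1)$ to the positive semidefinite $r\times r$ matrices. We write $\langle\pi,q\rangle=\int_0^1\operatorname{tr}(\pi q)$ and $\varphi^*(\pi)=\sup_q\{\langle\pi,q\rangle-\varphi(q)\}$, the supremum being over paths.

Let $q$ be a step path, equal to $q_l$ on $[\zeta_l,\zeta_{l+1})$. Let $(\mathsf v_\ell)_{\ell\in\mathbb N^k}$ be the Poisson-Dirichlet cascade with parameters $\zeta_1,\dots,\zeta_k$. Let $w_i$ be independent centered Gaussian fields with $\E w_i(\ell)w_i(\ell')^{\mathsf T}=q_{\ell\wedge\ell'}$, where $\ell\wedge\ell'$ is the depth of the last common ancestor. For a finite measure $\mathsf P$ with bounded support in $(\R^r)^n$, put
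\[
\psi(q;\mathsf P)=-\frac1n\E\log\sum_\ell\mathsf v_\ell\int\exp\Big\{\sum_{i\le n}\big(\sqrt2\,w_i(\ell)\cdot u_i-u_i\cdot q_ku_i\big)\Big\}d\mathsf P(u).
\]
This is Lipschitz in $q$ for the $L^1$ norm, with constant $\sup|u|^2/n$, and so extends to all paths. For $n=1$ the cascade average is computed by the recursion \eqref{rec} \cite[Theorem 2.9]{Pan}. For a finitely supported law $\rho$ on $\R^r$, put
\[
\varphi_\rho(q)=\sup_g\Big\{\psi(q;e^g\rho)+\int g\,d\rho\Big\},
\]
where $g$ ranges over the real functions on the support of $\rho$.

\medskip\noindent\textbf{Fact A} (\cite[Theorems 1.1 and 2.4]{BCHIM}, after rescaling spins and sizes). \emph{Consider finitely many species of sizes $N_j$, with $N_j/N\to\lambda_j>0$ and spins in a finite subset of $\R^r$. Let $\mathsf P_N$ be uniform on the configurations in which species $j$ has a prescribed empirical measure $\rho_{j,N}\to\rho_j$. Let $H$ be a centered Gaussian Hamiltonian, quadratic in the spins, with covariance $N\Xi((R_j)_j)$. Here $\Xi$ is a fixed quadratic form and $R_j=N_j^{-1}\sum_{i\in\text{species }j}u_i(u_i')^{\mathsf T}$. Then}
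\[
\lim_{N\to\infty}-\frac1N\E\log\int e^{H-\frac12\Var H}d\mathsf P_N=\sup_{(\pi_j)}\Big\{\frac12\int_0^1\Xi(\pi)-\sum_j\lambda_j\varphi^*_{\rho_j}(\pi_j)\Big\}.
\]
\emph{Moreover $\varphi_\rho^{**}=\varphi_\rho$, and for one species $\psi(q;\mathsf P_N)\to\varphi_\rho(q)$.} Scalar species are included by padding their spins with zeros.

\medskip\noindent\textbf{Fact B} (\cite[Sec.~2.4]{CM} and \cite[Lemmas 2.2 and 2.3]{ABCHIM}). \emph{If $\mathsf P_K$ is uniform on the sphere of radius $\sqrt K$ in $\R^K$, then for scalar paths $q$}
\[
\psi(q;\mathsf P_K)\longrightarrow\psi^\circ(q)=\sup_p\{\langle p,q\rangle-\cC(1,p)\},
\]
\emph{where $p$ ranges over the step paths with values in $[0,1)$.} Step paths suffice because the maximizer \cite[(2.14)]{ABCHIM} is a step path when $q$ is, and both sides are $1$-Lipschitz.

\medskip
We also use the standard interpolation bound: if two Gaussian covariances differ everywhere by at most $\theta$, the corresponding values of $\E\log\int e^{H-\frac12\Var H}d\mathsf P$ differ by at most $\theta/2$.

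\subsection{Fixing the radii}

By Lipschitz continuity we may assume that $\nu=\sum_j\lambda_j\delta_{h^{(j)}}$ is finitely supported. Condition on the fields. The $N_j$ neurons with field $h^{(j)}$ form species $j$, and $N_j/N\to\lambda_j$ almost surely. Let $z_1,z_2$ be independent and uniform on the sphere of radius $\sqrt K$. Put
\[
H(\sigma,z)=\sum_d\sqrt{\beta P_d/N}\;z_d\cdot\mathbf G_d\sigma^d,\qquad Z(P)=\sum_\sigma\E_z\,e^{H(\sigma,z)+\beta\sum_iU(h_i,\sigma_i)} .
\]
By the Hubbard-Stratonovich identity, the partition function in $G_N^\infty$ is the average of $Z(P)$ when $KP_1,KP_2$ are independent $\chi^2_K$ variables. Each $P_d$ has large deviations with speed $K$ and rate $\frac12(P_d-1-\log P_d)$. The variable $N^{-1}\log Z(P)$ concentrates around its mean. It is Lipschitz in $(\sqrt{P_1},\sqrt{P_2})$ with constant $C\max_d\|\mathbf G_d\|/\sqrt N$, which is bounded in $L^2$, and bounded by a constant with probability tending to one. Moreover
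\[
\cC(P_d,P_dp_d)=\tfrac12(1-P_d+\log P_d)+\cC(1,p_d).
\]
By Laplace's method it is therefore enough to prove, for fixed $P$, that
\begin{equation}\label{fixedP}
\lim_{N\to\infty}\frac1N\E\log Z(P)=\inf_p\Big\{\sum_j\lambda_j\Psi_j(p,0)+\alpha\sum_d\cC(1,p_d)\Big\}.
\end{equation}
From now on $p=(p_1,p_2)$ is a pair of step paths with values in $[0,1)$, written on a common partition. For $g:\Omega\to\R$, we denote by $\Psi_j(p,g)$ the quantity $\Psi(P,(P_1p_1,P_2p_2);h^{(j)})$ with $g(s)$ added to the exponent in \eqref{Xk}.

\subsection{Fixing the empirical law of the neurons}

Prescribe empirical measures $\rho_{j,N}\to\rho_j$ on $\Omega$, and view a neuron as the vector $(s,s^2)$. We first replace the spheres by finite sets, so that Fact A applies.

Fix $\eps\in(0,1)$ and a finitely supported law $\varrho$ at $W_2$-distance less than $\eps$ from the standard Gaussian. Choose vectors $t^K\in(\operatorname{supp}\varrho)^K$ whose empirical measures tend to $\varrho$. Let $\hat z$ be the rearrangement of $t^K$ ordered as $z$ is, and let $\mathcal U=\{z:|z-\hat z|\le\eps\sqrt K\}$. The empirical measure of $z$ tends to the standard Gaussian in $W_2$, in probability, so the measure of $\mathcal U$ tends to one. By permutation symmetry, $\hat z$ is uniform on the rearrangements of $t^K$ when $z$ is uniform on $\mathcal U$.

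Restricting the spherical variables to $\mathcal U$ changes the pressure by $o(1)$. Indeed, the law of the disorder is rotation invariant, so each $z_d$ is uniform under the averaged Gibbs measure. The Gibbs weight of the restriction thus tends to one in probability. Its logarithm divided by $N$ is bounded in $L^2$, being a difference of two pressures, and so tends to zero in $L^1$. The same argument applies to $\psi(q;\mathsf P_K)$.

On $\mathcal U$, replacing $z_d$ by $\hat z_d$ changes the normalized overlaps by at most $3\eps$. By the interpolation bound it changes the pressure by at most $C\eps$. For the same reason,
\begin{equation}\label{close}
|\varphi_\varrho(q)-\psi^\circ(q)|\le C\eps\|q\|_\infty .
\end{equation}

For the discretized model, $\Xi=\alpha\beta\sum_dP_dR_{z_d}\sum_j\lambda_j(R_j)_{dd}$, where the interpolation bound lets us replace $K/N$ and $N_j/N$ by their limits. Apply Fact A and optimize over the two hidden paths, using $\varphi_\varrho^{**}=\varphi_\varrho$. The limit in Fact A equals
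\[
\sup_{(\pi_j)}\Big\{\alpha\sum_d\varphi_\varrho\Big(\frac{\beta P_d}2\sum_j\lambda_j(\pi_j)_{dd}\Big)-\sum_j\lambda_j\varphi^*_{\rho_j}(\pi_j)\Big\}.
\]
Since $\varphi_{\rho_j}$ is Lipschitz for $L^1$, testing with large multiples of $\mathbf 1_{[t,1)}e_de_d^{\mathsf T}$ shows that $\varphi^*_{\rho_j}(\pi_j)=\infty$ unless $(\pi_j)_{dd}\le C$. By \eqref{close} we may let $\eps\to0$. So the limit for the spherical model exists and is the same expression with $\psi^\circ$ in place of $\varphi_\varrho$. Insert Fact B and optimize over the $\pi_j$, using $\varphi_{\rho_j}^{**}=\varphi_{\rho_j}$. The limit becomes
\[
\sup_p\Big\{\sum_j\lambda_j\varphi_{\rho_j}(q^p)-\alpha\sum_d\cC(1,p_d)\Big\},\qquad q^p=\frac{\alpha\beta}2\operatorname{diag}(P_1p_1,P_2p_2).
\]

We now restore the sign, the number of configurations, the fields and the term $\frac12\Var H$. The last three depend only on the empirical measures. For species $j$ they contribute $\sum_s\rho_j(s)[b_j(s)-\log\rho_j(s)]$, where $b_j(s)=\beta U(h^{(j)},s)+\frac{\alpha\beta}2\sum_dP_ds^{2d}$. In the definition of $\varphi_{\rho_j}$, replace $g$ by $g+b_j-\log\rho_j$. We find that the limiting pressure at prescribed $\rho=(\rho_j)_j$ is $W(\rho)=\inf_p\Gamma(\rho,p)$, where
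\[
\Gamma(\rho,p)=\sum_j\lambda_j\inf_{g\in\R^\Omega}\Big\{\Psi_j(p,g)-\int g\,d\rho_j\Big\}+\alpha\sum_d\cC(1,p_d).
\]
States outside the support of $\rho_j$ are removed by letting $g(s)\to-\infty$.

The function $\Gamma(\cdot,p)$ is finite and concave. The function $\Psi_j(p,\cdot)$ is convex, nondecreasing, and commutes with adding constants. By Legendre duality, $\sup_\rho\Gamma(\rho,p)$ is the expression in braces in \eqref{fixedP}.

\subsection{Releasing the empirical law}

The convergence to $W(\rho)$ holds along every convergent sequence of empirical measures. Hence it is uniform and $W$ is continuous. There are polynomially many empirical measures, and each restricted pressure has Gaussian concentration. So, if every neuron of species $j$ receives an extra weight $e^{g_j(\sigma_i)}$, the pressure converges to
\[
\Pi(g)=\max_\rho\{W(\rho)+g\cdot\rho\},\qquad g\cdot\rho:=\sum_j\lambda_j\int g_j\,d\rho_j .
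\]
To prove \eqref{fixedP} it remains to show that $\max_\rho\inf_p\Gamma=\inf_p\sup_\rho\Gamma$.

If some $g_j$ is not constant, then $t\mapsto\Pi(tg)$ is strictly convex on $[0,1]$. To see this, note that at finite $N$ the second derivative is $N^{-1}$ times the expected Gibbs variance of $\sum_ig_{j(i)}(\sigma_i)$, where $j(i)$ is the species of $i$. Given $z$, the neurons are independent. So this variance is at least the sum of the averaged conditional variances of the terms. On the event $\max_d\|\mathbf G_d\|\le C\sqrt N$, the local fields $\sqrt{\beta P_d/N}(\mathbf G_d^{\mathsf T}z_d)_i$ have sum of squares at most $CN$, for every $z$. At least half of the neurons of species $j$ then have fields bounded by a constant, and hence conditional variance at least $c$. The second derivative is thus bounded below by a positive constant, uniformly in $t\in[0,1]$ and large $N$.

Let $\rho^*$ maximize $W$. If $\rho^*$ also maximizes $W(\rho)+g\cdot\rho$, then $\Pi(tg)$ is affine on $[0,1]$. Therefore
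\begin{equation}\label{rigid}
\rho^*\text{ maximizes }W(\rho)+g\cdot\rho\quad\Longrightarrow\quad\text{every $g_j$ is constant.}
\end{equation}
In particular $\rho^*_j(s)>0$ for all $j$ and $s$. Otherwise $g_j=-\mathbf 1_{\{s\}}$, with the other components zero, would contradict \eqref{rigid}.

Choose $p^n$ with $\Gamma(\rho^*,p^n)\to W(\rho^*)$. Since $\rho^*$ is an interior point, $\Gamma(\cdot,p^n)$ has a supergradient $-g^n$ there, which we normalize by $\sum_sg^n_j(s)=0$. For every $\rho$,
\begin{equation}\label{super}
W(\rho)\le\Gamma(\rho,p^n)\le\Gamma(\rho^*,p^n)-g^n\cdot(\rho-\rho^*).
\end{equation}
As $W$ is bounded and $\rho^*$ is interior, the sequence $g^n$ is bounded. By \eqref{super}, each of its limit points satisfies the hypothesis of \eqref{rigid}, and so is zero. Thus $g^n\to0$, and \eqref{super} gives
\[
\inf_p\sup_\rho\Gamma(\rho,p)\le\limsup_n\sup_\rho\Gamma(\rho,p^n)\le W(\rho^*)=\max_\rho\inf_p\Gamma(\rho,p).
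\]
The reverse inequality always holds. This proves \eqref{fixedP} and Lemma \ref{lem:gauss}.\hfill$\square$

\end{document}
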